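\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Bet}{\operatorname{Beta}}
\newcommand{\Gam}{\operatorname{Gamma}}

\title{A Short Proof of the Extended One-Liner\\ for the $\Bet(a,1-a)$ Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greaves showed that one mixture step turns J\"ohnk's ratio into an exact
$\Bet(a,1-a)$ random variable for every $0<a<1$. We give a short probabilistic
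proof of this theorem, by conditioning on J\"ohnk's acceptance event in two ways.
The argument needs no Jacobian, no formula for the density of the ratio, and no
integration by parts. It also shows that the generator's third uniform input can
be computed from the first two.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sampler that evaluates one fixed formula at a fixed number of independent
uniforms has no loops, so its cost is known in advance. In Devroye's terminology
\cite{devroye1996}, such a formula is an \emph{extended one-liner} if it uses only
elementary operations (arithmetic, rounding, sign, exponentials, logarithms and
trigonometric functions), with reuse of intermediate values allowed. Powers,
maxima and two-way branches can all be built from these operations.

Greaves \cite{greaves2026beta} found an extended one-liner for $\Bet(a,1-a)$,
$0<a<1$, and derived from it one-liners for Gamma, Beta and Dirichlet laws with
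small shape parameters. His generator starts from the ratio $P=X/(X+Y)$ of
J\"ohnk's rejection method \cite{johnk1964} and moves to a uniform point on a
randomly chosen side of $P$. Greaves \cite{greaves2026gamma} and Devroye
\cite{devroye2026} have since covered all Gamma laws, and hence all Beta laws.
They use different generators, based on the acceptance-complement method,
envelope inequalities and a contour integral for $1/\Gamma$. Both papers cite the
$\Bet(a,1-a)$ generator without reproving it, and the original proof of its
exactness is the only one we know.

That proof has four stages. It bounds the mixture weight by a symmetry reduction
and a case analysis, finds the density of $P$ by a bivariate change of variables,
expresses the output density through the derivative of the target density, and
evaluates two improper integrals by parts.

Below, the first stage becomes a single identity, and the other three give way to
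a short conditioning argument. The idea is that the two uniform laws in the mixture
are already present in J\"ohnk's experiment. Given $P$ and the acceptance event
$\{X+Y<1\}$, the variable $X$ is uniform to the left of $P$, and $1-Y$ is uniform
to the right. The densities of $X$ and $1-Y$ on this event can be read off from the
independence of $X$ and $Y$, so there is no integral left to evaluate. As in
\cite{greaves2026beta}, we use the inequality $\sin u<u$ for $u>0$ and Euler's
reflection formula $\Gamma(a)\Gamma(1-a)=\pi/\sin(\pi a)$.

\section{The \texorpdfstring{$\Bet(a,1-a)$}{Beta(a,1-a)} Generator}
\label{sec:generator}

Fix $0<a<1$, and write $b=1-a$ and $\kappa=\sin(\pi a)/(\pi ab)$. From independent
$U_1,U_2\sim\Unif(0,1)$, form
\[
  X=U_1^{1/a},\qquad Y=U_2^{1/b},\qquad S=X+Y,\qquad
  P=\frac{X}{S},\qquad M=\max(P,1-P).
\]
Greaves's generator returns a variable $B$ with conditional law
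\begin{equation}
  B\mid P\;\sim\;A\,\Unif(0,P)+(1-A)\,\Unif(P,1),
  \qquad A=P+\kappa M\,(b-P).
  \label{eq:mixture}
\end{equation}
The weight $A$ is the quantity called $\alpha_a(P)$ in \cite{greaves2026beta}.
Algorithm~\ref{alg:beta} samples \eqref{eq:mixture} by mapping $(0,A]$ and $(A,1)$
affinely onto $(0,P]$ and $(P,1)$.

\begin{algorithm}[H]
  \caption{The generator of Greaves \cite{greaves2026beta}}
  \label{alg:beta}
  \begin{algorithmic}[1]
    \State draw independent $U_1,U_2,U_3\sim\Unif(0,1)$
    \State $X\gets U_1^{1/a}$, \quad $Y\gets U_2^{1/b}$, \quad $P\gets X/(X+Y)$
    \State $A\gets P+\kappa\max(P,1-P)\,(b-P)$
    \State \textbf{return} $\frac{P}{A}U_3$ if $U_3\le A$, and
      $P+\frac{1-P}{1-A}(U_3-A)$ otherwise
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[Greaves]
\label{thm:main}
Let $0<a<1$. Then $0<A<1$ for every value of $P$ in $(0,1)$, and
\[
  B\sim\Bet(a,1-a).
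\]
\end{theorem}

All that we need to know about $P$ comes from scaling.

\begin{lemma}
\label{lem:scaling}
The variable $T=\max(X,Y)$ is $\Unif(0,1)$ and independent of $P$.
\end{lemma}

\begin{proof}
For $0<t<1$, the event $\{T\le t\}=\{U_1\le t^a,\ U_2\le t^b\}$ has probability
$t^at^b=t$. Given this event, $U_1/t^a$ and $U_2/t^b$ are independent uniforms, so
$(X/t,Y/t)$ has the original law of $(X,Y)$. Dividing $X$ and $Y$ by $t$ does not
change $P$. Hence conditioning on $\{T\le t\}$ does not change the law of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $\kappa a=\frac{\sin(\pi b)}{\pi b}$ and $\kappa b=\frac{\sin(\pi a)}{\pi a}$
lie in $(0,1)$. Therefore
\[
  A=P\,(1-\kappa aM)+(1-P)\,\kappa bM
\]
is a convex combination of two numbers in $(0,1)$, which proves the first claim.

For $0<x<1$, let $L(x)=\mathbf{1}_{\{x<P\}}/P$ and
$R(x)=\mathbf{1}_{\{x\ge P\}}/(1-P)$ be the two uniform densities in
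\eqref{eq:mixture}. Then $PL(x)+(1-P)R(x)=1$, while
\[
  A=(1-\kappa M)P+\kappa bM,\qquad 1-A=(1-\kappa M)(1-P)+\kappa aM.
\]
So the density $f_B(x)=\E[AL(x)+(1-A)R(x)]$ of $B$ equals
\begin{equation}
  f_B(x)=\E[1-\kappa M]+\kappa b\,\E[ML(x)]+\kappa a\,\E[MR(x)].
  \label{eq:split}
\end{equation}

We identify $\E[ML(x)]$ by finding the density of the measure
$\Pr(X\in\cdot\,,\ S<1)$ in two ways. First condition on $P$. By
Lemma~\ref{lem:scaling}, $S=T/M$ is then uniform on $(0,1/M)$. Thus $\{S<1\}$ has
conditional probability $M$, and given this event $X=PS$ is uniform on $(0,P)$.
The density is therefore $\E[ML(x)]$. Now condition instead on $X$, which has
density $ax^{a-1}$. Given $X=x$, the event $\{S<1\}$ has probability
$\Pr(Y<1-x)=(1-x)^b$. Hence, for almost every $x$,
\begin{equation}
  \E[ML(x)]=a\,x^{a-1}(1-x)^b.
  \label{eq:left}
\end{equation}
The same argument applies to $1-Y=1-(1-P)S$, which is uniform on $(P,1)$ given $P$
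and $\{S<1\}$. Its density is $b(1-x)^{b-1}$, and given $1-Y=x$ the event $\{S<1\}$
has probability $\Pr(X<x)=x^a$. Hence, for almost every $x$,
\begin{equation}
  \E[MR(x)]=b\,x^{a}(1-x)^{b-1}.
  \label{eq:right}
\end{equation}

Inserting \eqref{eq:left} and \eqref{eq:right} in \eqref{eq:split}, and using
$(1-x)+x=1$, we obtain
\[
  f_B(x)=\E[1-\kappa M]+\frac{\sin(\pi a)}{\pi}\,x^{a-1}(1-x)^{b-1}
  \qquad\text{for almost every }x\in(0,1).
\]
By the reflection formula, the last term is the $\Bet(a,b)$ density. Two
probability densities on $(0,1)$ that differ by a constant are equal, so
$B\sim\Bet(a,b)$.
\end{proof}

\begin{remark}[Interpretation of the mixture weight]
\label{rem:weight}
With $W=\kappa M$, the weight $A=(1-W)P+Wb$ combines two simpler rules. Going left
with probability $P$ gives a $\Unif(0,1)$ output from every starting point. Going
left with the constant probability $b$ is a step of the Diaconis--Freedman chain,
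which preserves $\Bet(a,b)$ \cite{diaconis1999,stoyanov2000}. The proof shows that
$\E W=1$, so the first rule contributes nothing on average. It also shows that $W$
is proportional to $\Pr(S<1\mid P)$. The second rule therefore acts on the law of
$P$ given $S<1$, which is $\Bet(a,b)$ by J\"ohnk's theorem \cite{johnk1964}. The
combination is affine rather than convex, since $W$ can exceed one. Neither the
invariance nor J\"ohnk's theorem is assumed in the proof above.
\end{remark}

\section{Further Constructions}
\label{sec:further}

For completeness, we derive the corollaries given in \cite{greaves2026beta}. We use
a standard fact \cite[Section XI.4]{devroye1986}: if $G_i\sim\Gam(\alpha_i)$,
$1\le i\le d$, are independent, then their sum $G$ is $\Gam(\sum_i\alpha_i)$, and
$(G_1,\dots,G_d)/G$ is $\operatorname{Dirichlet}(\alpha_1,\dots,\alpha_d)$ and
independent of $G$. Let $c>0$, and take independent Gamma variables $G_1,G_2,G_3$
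with shapes $a,1-a,c$. Let $U\sim\Unif(0,1)$ be independent of $B$.

\paragraph{Gamma.}
By Theorem~\ref{thm:main}, the pair $(B,-\log U)$ has the law of
$\bigl(\frac{G_1}{G_1+G_2},\,G_1+G_2\bigr)$. Multiplying the coordinates gives
$-B\log U\sim\Gam(a)$.

\paragraph{Beta.}
Put $V=1-U^{1/c}\sim\Bet(1,c)$. The pair $(B,V)$ has the law of
$\bigl(\frac{G_1}{G_1+G_2},\,\frac{G_1+G_2}{G_1+G_2+G_3}\bigr)$, so
\[
  \frac{BV}{BV+1-V}\overset{\mathrm d}{=}\frac{G_1}{G_1+G_3}\sim\Bet(a,c).
\]
Subtracting from one gives $\Bet(c,a)$. This covers every Beta law with at least
one parameter below one.

\paragraph{Dirichlet.}
For fixed $d$ and $\alpha_1,\dots,\alpha_d\in(0,1)$, generate independent
$\Gam(\alpha_i)$ variables as above and divide each by their sum.

\section*{Acknowledgements}

The generator, Theorem~\ref{thm:main} and the constructions of
Section~\ref{sec:further} are due to Greaves \cite{greaves2026beta}, who also
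reports numerical checks of Algorithm~\ref{alg:beta}. The pair $(X,Y)$ and the event
$\{S<1\}$ are J\"ohnk's \cite{johnk1964}. Lemma~\ref{lem:scaling} is implicit in the
joint density of $(P,S)$ computed in \cite{greaves2026beta}, where $S$ is then
integrated out. Steps of the form \eqref{eq:mixture} with place-dependent weights
have been studied as Markov chains \cite{mckinlay2016}, and the weights of
Remark~\ref{rem:weight} with constant $W\le1$ occur in
\cite[Theorem 14]{peigne2020}. Those works concern stationary laws. What this note
adds is the proof through \eqref{eq:split}--\eqref{eq:right}, the one-line bound on
$A$, and the variant in Appendix~\ref{sec:two}.

\appendix
\section{Appendix}
\subsection{Two Uniform Variant}
\label{sec:two}

Greaves \cite[Appendix A.1]{greaves2026beta} reduces the number of uniform inputs
to two by inverting the piecewise distribution function of $P$.
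Lemma~\ref{lem:scaling} gives the same saving without that computation. The output
of Algorithm~\ref{alg:beta} is a function of $(P,U_3)$, and by the lemma $(P,T)$ has
the same law as $(P,U_3)$. So the algorithm remains exact if, instead of drawing
$U_3$, we set
\[
  U_3\gets\max(X,Y)
\]
after line~2.

\end{document}
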